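# A Short Proof of the Lower Bound for Policy Iteration on Multi-action MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy Iteration (PI) solves a Markov Decision Problem (MDP) by replacing actions with locally better ones until none is left. Ashutosh et al. (2020) proved that one variant of PI needs $\Omega(k^{n/2})$ iterations on a deterministic MDP with $n$ states and $k$ actions. We give a short proof of their theorem, for the same MDP, the same variant and every $k\ge 2$. It rests on one invariant: *the value of a state is the time at which it was last switched*. Every switch is then an improvement because time increases. A few more lines raise the lower bound for the PI family to $\Omega(\lceil k/2\rceil^{n})$ for $k\ge3$, still on deterministic MDPs.

## I. Introduction

A Markov Decision Problem (MDP) [1] models an agent that moves among states by choosing actions and is paid for each choice. The MDPs in this paper have $n$ non-terminal states, with $k$ actions at each. They are *deterministic*: action $a$ at state $s$ pays a reward $R(s,a)$ and leads to a single successor state. They are also *acyclic*, so every path ends at a terminal state. A *policy* $\pi$ selects an action at each non-terminal state. The *value* $V^\pi(s)$ is the total reward on the path that $\pi$ follows from $s$, and is $0$ if $s$ is terminal.

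Policy Iteration (PI) [2] maximises all values through a sequence of local improvements. There is usually a choice of improvement, and each rule for choosing defines a variant of PI. No variant can visit more than the $k^n$ available policies. Ashutosh, Consul, Dedhia, Khirwadkar, Shah and Kalyanakrishnan [3] showed that the worst case is at least of the order of the square root of this number. Their main theorem says that a variant called *Peculiar PI* takes $\Omega(k^m)$ iterations on an MDP $F(m,k)$ with $n=2m$ non-terminal states.

Our contribution is a simpler proof of this theorem. We group the switches into numbered rounds and stamp each state with the round of its latest switch. Every reward in use turns out to be a difference of two stamps, so the stamps are the values. The same argument also yields a longer trajectory on a new family of MDPs.

Section II defines PI and Section III reviews earlier bounds. Section IV contains the whole proof, Section V gives the stronger bound, and Section VI concludes.

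## II. Policy Iteration

**Policy evaluation.** If action $a$ leads from $s$ to $z$, its action value under $\pi$ is
$$Q^\pi(s,a)=R(s,a)+V^\pi(z).$$
In particular, $Q^\pi(s,\pi(s))=V^\pi(s)$.

**Policy improvement.** Action $a$ is *improving* at $s$ if $Q^\pi(s,a)>V^\pi(s)$. An iteration of PI switches one or more states to improving actions. By the policy improvement theorem [1], [2], such a step raises some value and lowers none, and a policy with no improving action is optimal.

**Switching rules.** The variants considered here are deterministic and switch one state per iteration. We describe their runs by listing the switches, so what must be proved is that each listed switch is improving. Appendix B gives a memoryless rule that produces these lists.

## III. Existing Lower Bounds

For $k=2$, Melekopoglou and Condon [4] built stochastic MDPs on which Simple PI takes $\Omega(2^n)$ iterations. Fearnley [5] proved an exponential bound for Howard's PI, which switches every improvable state. Zhong and Ye [6] recently did so on deterministic discounted MDPs with two actions. In none of these bounds does the base of the exponent grow with $k$.

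The bound of Ashutosh et al. [3] has base $\sqrt k$, and theirs is the only proof of it that we know. It first evaluates the "balanced" policies, which encode the numbers $0,\dots,k^m-1$. It then joins consecutive balanced policies by two chains of intermediate policies, and verifies four kinds of switch by separate $Q$-value calculations.

The MDP and the trajectory in Section IV-A are theirs. Their formula for balanced policies [3, Eq. (3)] amounts to our invariant at the ends of rounds. What we add is that the invariant holds after every single switch, and that it can be checked one edge at a time. This removes the need to write down intermediate policies, and leaves one $Q$-value comparison. Summing differences of vertex labels along a path is the standard node-potential argument for shortest paths [7]. We assume no result of [3].

## IV. A Trajectory of Length $\Omega(k^{n/2})$

### A. The Family $F(m,k)$

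Fix $m\ge1$ and $k\ge2$. For $0\le i\le m$, level $i$ consists of two states $s_i$ and $s_i'$, to which we assign the *period* $p_i=k^{m-i}$. The states at level $0$ are terminal; in [3] they are merged into one, which changes no value. At either state of level $i\ge1$, action $j\in\{0,\dots,k-1\}$ pays $jp_i$. It leads to $s'_{i-1}$ if $j=0$, and to $s_{i-1}$ otherwise.

Peculiar PI starts with action $0$ everywhere and proceeds in rounds $t=1,\dots,k^m-1$. Round $t$ scans the states in the order
$$s_0',\ s_1',\ \dots,\ s_m',\ s_m,\ \dots,\ s_1,\ s_0$$
and adds $1$, modulo $k$, to the action of each state whose period divides $t$. (In [3], round $t$ appears as the increment of a base-$k$ counter from $t-1$ to $t$. Digit $i$ changes exactly when $p_i$ divides $t$.)

### B. Timestamps

The next two statements apply to any *schedule* of this kind. A schedule gives each state $s$ a positive integer period $p(s)$ and fixes a scan order. Round $t$ switches, one at a time and in scan order, the states whose periods divide $t$. Terminal states have periods larger than the number of rounds, so they are never switched.

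The *timestamp* $\tau(s)$ is the round in which $s$ was last switched, or $0$ if it has not been switched yet.

**Proposition 1 (Differences of timestamps).** *Let $s$ and $z$ be distinct states such that $p(s)$ divides $p(z)$. At every moment,*
$$\tau(s)-\tau(z)=\tau(s)\bmod p(z), \tag{1}$$
*except possibly when*

*(a) $s$ is scanned before $z$ and $\tau(s)\equiv 0 \pmod{p(z)}$, or*

*(b) $s$ is scanned after $z$ and $\tau(s)\equiv -p(s)\pmod{p(z)}$.*

*Proof.* After $t\ge0$ complete rounds, $\tau(s)$ and $\tau(z)$ are $t$ rounded down to multiples of $p(s)$ and $p(z)$, so (1) holds. Hence (1) can fail only in a round $t$ that switches both states, and only between the two switches. In such a round $p(z)$ divides $t$. Between the two switches, $\tau(s)=t$ if $s$ comes first, and $\tau(s)=t-p(s)$ if $z$ does. ∎

**Lemma 2 (Values are timestamps).** *Run a schedule on a deterministic acyclic MDP. Suppose that at every moment the current action of each non-terminal state $s$ pays $\tau(s)-\tau(z)$, where $z$ is the state it leads to. Then values always equal timestamps, and every switch is improving.*

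*Proof.* The rewards on the path from $s$ telescope to $\tau(s)$, since terminal states have timestamp $0$. Now let $\pi$ be the policy just before $s$ is switched, in round $t$, to an action $a$ leading to $z$. The switch leaves $\tau(z)$ unchanged, so $a$ pays $t-\tau(z)$. Therefore
$$Q^\pi(s,a)=\bigl(t-\tau(z)\bigr)+\tau(z)=t>t-p(s)=V^\pi(s). \tag{2}$$
∎

### C. The Lower Bound

**Theorem 3 (Lower bound for Peculiar PI [3, Theorem 4]).** *For all $m\ge1$ and $k\ge2$, every switch listed in Section IV-A is improving. Thus Peculiar PI, started from the all-zero policy on $F(m,k)$, takes at least $k^m-1=\Omega(k^{n/2})$ iterations.*

*Proof.* A state $s$ at level $i\ge1$ has been switched $\tau(s)/p_i$ times, so its current action $j$ pays $jp_i=\tau(s)\bmod p_{i-1}$.

- If $j\ne0$, then $s$ is scanned before its successor $s_{i-1}$, and $\tau(s)\not\equiv0\pmod{p_{i-1}}$.
- If $j=0$, then $s$ is scanned after its successor $s'_{i-1}$, and $\tau(s)\equiv0\not\equiv-p_i\pmod{p_{i-1}}$.

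Neither exception in Proposition 1 occurs, so Lemma 2 applies. Each of the $k^m-1$ rounds contains a switch, because $p_m=1$. ∎

The exact count follows as well. Each state at level $i$ is switched $k^i-1$ times. The last policy collects the largest reward at every level, and so is optimal. The run therefore has exactly $2\sum_{i=1}^m(k^i-1)$ iterations. Appendix A displays one round, and Appendix C treats discounting.

## V. A Trajectory of Length $\Omega(\lceil k/2\rceil^{n})$

The proof above works because each state has one successor on either side of it in the scan, and the exceptional residues of these two successors differ. The successors need not have the same period. We can therefore use one state per level instead of two.

### A. Construction

Fix $n\ge1$ and $k\ge3$, and put $q=\lceil k/2\rceil\ge2$. The MDP $C(n,k)$ has non-terminal states $s_1,\dots,s_n$ and terminal states $s_{-1},s_0$. State $s_i$ has period $p_i=q^{n-i}$. Let $e_i=0$ for odd $i$ and $e_i=-p_i$ for even $i$. For $i\ge1$, state $s_i$ has two kinds of action.

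- There are $q-1$ *near* actions, which lead to $s_{i-1}$. Their rewards are the multiples $r$ of $p_i$ with $0\le r<p_{i-1}$ and $r\not\equiv e_i\pmod{p_{i-1}}$.
- There are $q$ *far* actions, which lead to $s_{i-2}$. Their rewards are the integers $r$ with $0\le r<p_{i-2}$ and $r\equiv e_i\pmod{p_{i-1}}$.

This makes $k$ actions when $k$ is odd. When $k$ is even, add a spare action that terminates with reward $-1$.

### B. Lower Bound

**Theorem 4 (A longer trajectory).** *For all $n\ge1$ and $k\ge3$, a deterministic single-switch variant of PI takes at least $\lceil k/2\rceil^n-1$ iterations on $C(n,k)$ from a suitable initial policy.*

*Proof.* Run rounds $1,\dots,q^n-1$, scanning the odd indices upwards and then the even indices downwards:
$$s_{-1},\ s_1,\ s_3,\ \dots,\ s_4,\ s_2,\ s_0.$$
At every moment, including the start, let the timestamp of $s_i$ determine its action. If $\tau(s_i)\not\equiv e_i\pmod{p_{i-1}}$, use the near action that pays $\tau(s_i)\bmod p_{i-1}$. Otherwise use the far action that pays $\tau(s_i)\bmod p_{i-2}$.

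In Proposition 1, the exceptional residue for the pair $(s_i,s_{i-1})$ is $e_i$, which near actions avoid. State $s_{i-2}$ lies on the opposite side of $s_i$ in the scan, so the exceptional residue $f_i$ for $(s_i,s_{i-2})$ is the other member of $\{0,-p_i\}$. When a far action is in use, $\tau(s_i)\equiv e_i\not\equiv f_i\pmod{p_{i-1}}$, and hence $\tau(s_i)\not\equiv f_i\pmod{p_{i-2}}$.

No exception occurs, so by Lemma 2 every switch is improving. State $s_n$ is switched in every round. ∎

We have $\lceil k/2\rceil\ge\sqrt k$ for all $k\ge3$, with equality only at $k=4$. Theorem 4 therefore improves the base for $k=3$ and for every $k\ge5$.

## VI. Conclusion and Future Work

The $\Omega(k^{n/2})$ lower bound follows from the fact that values along the trajectory are timestamps. Designing an MDP around this fact raises the base from $\sqrt k$ to $\lceil k/2\rceil$.

For deterministic discounted MDPs, Goenka et al. [8] bound the iterations of every PI variant by $\mathrm{poly}(n,k)\cdot\alpha(k)^n$, where $\alpha(k)=\bigl(k-1+\sqrt{(k-1)^2+4}\bigr)/2<k$. The lower and upper bases now differ by a factor of less than $2$, and it would be interesting to close this gap. Our argument does not settle the question, raised in [3], of whether PI can visit all $k^n$ policies of some MDP for general $n$ and $k\ge3$.

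## Appendix

### A. One Round on $F(3,3)$

The periods at levels $1,2,3$ are $9,3,1$, so round $9$ switches all six non-terminal states. Each switch raises one value to $9$ and changes no other.

| State switched | Actions at $s_1s_2s_3$ | Actions at $s_1's_2's_3'$ | Values of $s_1,s_2,s_3$ | Values of $s_1',s_2',s_3'$ |
|---|---|---|---|---|
| (end of round 8) | 022 | 022 | 0, 6, 8 | 0, 6, 8 |
| $s_1'$ | 022 | 122 | 0, 6, 8 | **9**, 6, 8 |
| $s_2'$ | 022 | 102 | 0, 6, 8 | 9, **9**, 8 |
| $s_3'$ | 022 | 100 | 0, 6, 8 | 9, 9, **9** |
| $s_3$ | 020 | 100 | 0, 6, **9** | 9, 9, 9 |
| $s_2$ | 000 | 100 | 0, **9**, 9 | 9, 9, 9 |
| $s_1$ | 100 | 100 | **9**, 9, 9 | 9, 9, 9 |

### B. A Memoryless Encoding

Ashutosh et al. encode Peculiar PI without memory by a five-case rule tailored to $F(m,k)$. Timestamps suggest a rule that makes sense on any MDP with ordered states, and needs $\mathrm{poly}(n,k)$ arithmetic operations per iteration.

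> **Min-Q PI.** Among all improving actions at all states, switch to the one with the smallest $Q$-value. Break ties by the order of the states, and then by action index.

With the states in scan order, this rule follows the schedules of Theorems 3 and 4. To see this, consider any policy reached before the end of either schedule. Its values are timestamps, so the spare action of $C(n,k)$ is not improving and can be ignored.

Every other action at a state $s$ pays a multiple of $p(s)$, and leads to a state whose value is a multiple of $p(s)$. An improving action at $s$ therefore has $Q$-value at least $\tau(s)+p(s)$, which is the round in which $s$ is next due. The next scheduled switch is at the state that is due first, with ties broken in scan order. By (2), its $Q$-value equals its round. Min-Q PI thus selects the scheduled state and the scheduled $Q$-value.

That $Q$-value determines the action. At level $i$ of $F(m,k)$, the $Q$-values of a state's actions are distinct modulo $p_{i-1}$. At state $s_i$ of $C(n,k)$, the same holds for any two actions that are not both far. Two far actions have the same successor and different rewards.

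### C. Discounted Rewards

With a discount factor $\gamma$, the values and $Q$-values of an acyclic MDP are polynomials in $\gamma$. Each trajectory above is certified by finitely many strict inequalities (2), all valid at $\gamma=1$. By continuity they remain valid for every $\gamma$ sufficiently close to $1$. The same switches are then still improving, and both lower bounds carry over. To generate these switches with the rule of Appendix B, apply the rule to the undiscounted $Q$-values.
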